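\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sH}{\mathcal H}
\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sF}{\mathcal F}
\newcommand{\sD}{\mathcal D}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Rset}{\mathbb R}
\newcommand{\wO}{\widetilde O}
\newcommand{\Tsy}{\mathrm{Tsy}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TV}{TV}

\title{Fast or Slow: Model Margin Noise and the Trade Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the \emph{model margin (MM) noise} condition of
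\citet{MZ25}, a hypothesis-dependent weakening of Tsybakov noise, yields
fast learning rates. Suppose the Bayes classifier is unique and lies in the
hypothesis set $\sH$. Up to logarithmic factors, every nondegenerate
learnable multi-class $\sH$ then has one of two minimax rates under MM noise:
the Tsybakov rate $n^{-1/(2-\alpha)}$ or the agnostic rate $n^{-1/2}$. Both
occur. A new combinatorial parameter, the \emph{trade dimension}, decides
between them for all noise exponents $\alpha$ at once. The fast rate is
attained without knowledge of the noise parameters. For scores that are
affine in a parameter constrained to a set $W$, it holds for all feature maps
if and only if $W$ has finite Radon number. For finite label sets, we
determine the worst-case rates under MM noise and under the Bernstein
condition. They differ from each other and from the rate under Tsybakov
noise.
\end{abstract}

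\section{Introduction}

Low-noise conditions play two roles in classification. They improve the rate
at which the excess error decreases with the sample size, from $n^{-1/2}$ to
$n^{-1/(2-\alpha)}$ under Tsybakov noise with exponent $\alpha$
\citep{MT99,Tsy04,MN06}. They also improve the inequalities that convert a
surrogate excess error into a zero-one excess error \citep{BJM06,MMZ25}.
Tsybakov's condition limits the mass of all inputs at which some label nearly
ties with the Bayes label. With many labels this is a lot to ask, since most
inputs may have a close runner-up that no single hypothesis predicts often.

\citet{MZ25} proposed to count only the near ties that a hypothesis $h$
actually predicts, and to bound their mass separately for each $h\in\sH$.
They showed that this \emph{model margin (MM) noise} condition can replace
Tsybakov noise in the second role: it gives $\sH$-consistency bounds with the
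same exponents. They also asked for adaptive algorithms that exploit it.
Their bounds compare population quantities, so they leave the first role
open. Does MM noise allow one to \emph{learn} as fast as Tsybakov noise does?

When empirical errors converge uniformly over $\sH$, standard arguments give
the same exponent of $n$. With many labels, however, uniform convergence can
fail, and a learner may have to output a classifier outside $\sH$
\citep{DSS14}. A condition on the members of $\sH$ says nothing directly
about such a classifier. We show that this obstacle is real, and we identify
exactly the hypothesis sets for which it can be overcome.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item \textbf{Trade dimension.} We introduce a parameter $\tau(\sH)$, defined
by finite configurations of points and without reference to noise
(Section~\ref{sec:def}). It can be infinite for a hypothesis set of DS
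dimension one (Theorem~\ref{thm:example}).

\item \textbf{A dichotomy under MM noise.} For every nondegenerate learnable
$\sH$, the minimax rate is $n^{-1/(2-\alpha)}$ if $\tau(\sH)<\infty$ and
$n^{-1/2}$ otherwise, up to logarithmic factors (Theorem~\ref{thm:main}). One
learner attains the rate for all noise parameters.

\item \textbf{Finite label sets.} We determine the worst-case cost of the
number of labels under MM noise and under the Bernstein condition
(Theorem~\ref{thm:finite} and Table~\ref{tab:rates}).

\item \textbf{Applications.} A deterministic proper learner guarantees the
fast rate (Proposition~\ref{prop:helly}). For affine scores, the Radon number
of the parameter set decides (Theorem~\ref{thm:radon}). Convex, sparse and
integer constraints always give the fast rate. Unit-norm and rank constraints
can give the slow one.
\end{itemize}

\noindent\textbf{Relation to prior work.}
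Let $N\le d\le G$ be the Natarajan, DS and graph dimensions of $\sH$. Up to
logarithmic factors, earlier work gives two bounds under MM noise or the
Bernstein condition. Empirical risk minimization gives
$(G/n)^{1/(2-\alpha)}$ by the analysis of \citet{MN06}. Ignoring the noise
condition gives $\sqrt{N/n}+d/n$ \citep{CEH25,Pab26}.
Theorem~\ref{thm:finite} improves on both and is tight in the worst case.
Theorem~\ref{thm:main} also covers $G=\infty$, where the first bound is
vacuous. Since MM noise implies the Bernstein condition in our setting, our
lower bound shows as well that the Bernstein condition need not give any fast
rate for a learnable class. We know of no earlier example of this.

\section{Related work}

\textbf{Fast rates under low noise.}
For binary VC classes, \citet{MN06} found the minimax rate under Tsybakov
noise up to a logarithm, which \citet{HWX26} removed. The Bernstein condition
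\citep{BM06} is the usual hypothesis-dependent relaxation, and for VC classes
it gives the same rate up to a logarithm. \citet{AB11} studied
model-dependent margin conditions in model selection. \citet{BZ21}
characterized fast rates under bounded noise when the Bayes classifier lies
outside the class.

\textbf{$\sH$-consistency bounds.}
These bounds relate surrogate and target estimation errors within a fixed
hypothesis set \citep{AMMZ22}. Their exponents were improved under Tsybakov
noise by \citet{MMZ25} and under MM noise by \citet{MZ25}.

\textbf{Learning with many labels.}
Finite DS dimension characterizes learnability \citep{DSS14,BCD22}. The
realizable rate is $d/n$ \citep{HMZ24,Pab26}. \citet{CEH25} showed that $N$
governs the leading agnostic term, and we use their reduction to build a
finite family of candidates. \citet{LHJG26} used it to obtain optimistic
rates and rates under Massart noise. Massart's condition, like Tsybakov's,
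constrains all classifiers, so the difficulty studied here does not arise for
it.

\textbf{This work: learning from what $\sH$ cannot predict.}
Our learner uses a source of information that is specific to
hypothesis-dependent conditions. Suppose a wrong labeling nearly ties with
the Bayes classifier on a large region. Under MM noise, no hypothesis can
follow that labeling on much of the region, and this may be detectable from
the inputs long before the labels reveal the gap. Around this idea we use
classical tools: the testing duality of Kraft and Le Cam
\citep{Kra55,LeC73}, selection by pairwise tests \citep{Bir06}, sets of
almost minimizers as in \citet{BZ21}, and Assouad's method. Hypotheses that
output their own name appear in \citet{DSBS15} and \citet{DSS14}. The link
between Radon numbers and disjoint sets in Theorem~\ref{thm:radon} follows
\citet{MY20}.

\section{Preliminaries}

\textbf{Learning setup and notation.}
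The input space $\sX$ and the label space $\sY$ are countable. A
\emph{classifier} is any map $f\colon\sX\to\sY$, and $\sH$ is a set of
classifiers. We identify a scoring function with its prediction rule. We call
$\sH$ \emph{nondegenerate} if two distinct members agree at some point.

All distributions $\sD$ of $(X,Y)$ are assumed to have two properties. The
most likely label $h^*(x)$ is unique at each $x$ of positive mass, and $h^*$
coincides on these points with a member of $\sH$. The second property is
assumed by \citet{MZ25} in their low-noise bound. The first is implied by
Tsybakov noise, so assuming it isolates the effect of the dependence on
$\sH$. Our upper bounds use uniqueness, and our lower bounds hold a fortiori
without it. The \emph{model margin} and the \emph{excess error} of a
classifier $f$ are
\[
\mu(f,x)=\PP(h^*(x)\mid x)-\PP(f(x)\mid x),\qquad e(f)=\E[\mu(f,X)].
\]
Inside probabilities we write $f$ for $f(X)$.

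\medskip\noindent\textbf{Noise conditions.}
Fix $\alpha\in(0,1)$ and put $a=\alpha/(1-\alpha)$. Fix $B\ge2^a$ and put
$b=B^{1-\alpha}$. The restriction on $B$ is used only in lower bounds. Let
$\gamma(x)$ be the gap between the two largest conditional probabilities at
$x$. The Tsybakov, MM and Bernstein conditions are
\begin{align*}
(\Tsy)\quad&\PP[\gamma(X)\le t]\le Bt^a &&\text{for all }t>0,\\
(\MM)\quad&\PP[0<\mu(h,X)\le t]\le Bt^a &&\text{for all }t>0,\ h\in\sH,\\
(\Ber)\quad&\PP[h\ne h^*]\le 2b\,e(h)^\alpha &&\text{for all }h\in\sH.
\end{align*}
Each implies the next \citep{MZ25}; see also Lemma~\ref{lem:agree}.

\medskip\noindent\textbf{Minimax rates.}
Let $R_n^{\MM}=\inf_{\hat f}\sup_{\sD}\E[e(\hat f)]$. The infimum is over all
learners that use $n$ i.i.d.\ examples, including randomized and improper
ones. The supremum is over distributions satisfying $(\MM)$. Define
$R_n^{\Tsy}$ and $R_n^{\Ber}$ likewise. All three are non-increasing in $n$,
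and $R_n^{\Tsy}\le R_n^{\MM}\le R_n^{\Ber}$. The symbols $\lesssim$ and
$\gtrsim$ hide constants that depend only on $\alpha$ and $B$. The symbol
$\wO$ also hides powers of $\log n$.

\medskip\noindent\textbf{Dimensions.}
A \emph{pseudo-cube} is a finite nonempty set of label vectors in which every
vector has, for each coordinate, a neighbor that differs from it in exactly
that coordinate. The \emph{DS dimension} $d$ is the largest number of points
on which the trace of $\sH$ contains a pseudo-cube. The \emph{Natarajan
dimension} $N$ is defined likewise, with products of two-element sets in
place of pseudo-cubes. The \emph{graph dimension} $G$ is the supremum over
classifiers $f$ of the VC dimension of the sets $\{h=f\}$, $h\in\sH$. One has
$N\le d\le G$. With $k$ labels, $G=O(N\log k)$ \citep{BCHL95}.

\medskip\noindent\textbf{Candidates.}
The next lemma collects what we need from earlier work on multi-class
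learning.

\begin{lemma}\label{lem:cand}
Let $1\le N\le d<\infty$ and $n\ge2$. There are integers $L\le L'$, with
$L=O(N\log^3n)$ and $L'=O(d\log^3n)$, and a procedure that maps $3n$ examples
to a family $\sF$ of at most $e^L/n$ classifiers, with the following
property. For every $\sD$, with probability at least $1-3/n$, some
$g^*\in\sF$ satisfies
\begin{equation}\label{eq:proxy}
\PP[Y=h^*\ne g^*]\le L'/n .
\end{equation}
\end{lemma}

\begin{proof}
We use three known facts.
\begin{enumerate}
\item[(i)] From $n$ examples one can build a family $\sF_1$ with
$\log|\sF_1|=O(d\log^2n)$ that, with probability at least $1-1/n$, contains
an $f$ with $\PP[Y=h^*\ne f]=O(d\log^2n/n)$. This is \citet[Theorem~3.2 and
Proposition~3.3]{CEH25} combined with \citet[Corollary~1.1]{Pab26}.
\item[(ii)] From $n$ more examples one can build sets $\Lambda(x)$ of at most
$n$ labels such that, for each fixed $f\in\sF_1$, with probability at least
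$1-1/n$, $\PP[Y=f\notin\Lambda(X)]=O(\log(n|\sF_1|)/n)$
\citep[Theorem~3.4]{CEH25}.
\item[(iii)] Given $\Lambda$, there is a reconstruction map with the
following property. Every sample of size at most $n$ that is consistent with
$\Lambda$ and with a member of $\sH$ contains a sequence of at most
$j=O(N\log^2n)$ examples whose reconstruction is consistent with the whole
sample \citep{BCD22}.
\end{enumerate}
Let $\sF$ consist of the reconstructions of all sequences of at most $j$ of
the last $n$ examples. There are at most $(n+1)^j$ index sequences. Put
$L=\lceil(j+1)\ln(n+1)\rceil$. By (iii), for some $g\in\sF$ none of these $n$
examples lies in $U_g=\{(x,y):y=h^*(x)\in\Lambda(x),\ g(x)\ne y\}$.

We claim that $\sD(U_g)\le2L/n$ with probability at least $1-1/n$. This is
trivial if $j>n/2$. Otherwise fix an index sequence and the examples that it
selects. If the resulting set has mass above $2L/n$, the remaining examples
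all miss it with probability at most $e^{-L}$. A union bound proves the
claim. Finally,
$\PP[Y=h^*\ne g]\le\PP[Y=h^*\ne f]+\PP[Y=f\notin\Lambda(X)]+\sD(U_g)$.
\end{proof}

\section{The Trade Dimension}

This section defines the trade dimension and proves the properties that
connect it to MM noise.

\subsection{Definition and comparison with the DS dimension}\label{sec:def}

\begin{definition}[Trade dimension]\label{def:trade}
Let $f_0,f_1$ be classifiers, let $\delta\in(0,1]$ and let $c\in\{0,1\}$. A
\emph{block of color $c$} is a finitely supported distribution $Q$ on
$\{f_0\ne f_1\}$ such that
\[
Q(h=f_c)=1\ \text{ for some }h\in\sH,\qquad
Q(h=f_{1-c})\le\delta\ \text{ for all }h\in\sH .
\]
An \emph{$(m,\delta)$-trade} consists of such a pair $f_0,f_1$ and two
finitely supported distributions $\pi_0,\pi_1$, on blocks of color $0$ and
$1$ respectively, with
\[
\TV\bigl(\E_{Q\sim\pi_0}Q^m,\ \E_{Q\sim\pi_1}Q^m\bigr)\le\tfrac12 .
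\]
The \emph{trade dimension} $\tau=\tau(\sH)$ is the supremum of the integers
$m\ge1$ for which $\sH$ has an $(m,1/m)$-trade, and $0$ if there is none.
\end{definition}

On a block, $\sH$ can follow one labeling entirely and the other hardly at
all. In a trade, $m$ random points of a block do not reliably tell which is
which. The name comes from design theory, where a trade is a pair of block
families that cover every $m$-set equally often \citep{Hed90}. A trade
remains one when $m$ decreases or $\delta$ increases. Hence $\tau=\infty$ if
and only if there are $(m,\delta)$-trades for all $m$ and $\delta$.

Our main examples come from one construction. Let $\sX_K$ be the set of pairs
$(A_0,A_1)$ of subsets of $[K]$. We say that $\sH$ has a \emph{$K$-planting}
if $\sX$ contains a copy of $\sX_K$, $\sY$ contains $0$ and $1$, and the
following hold for $c\in\{0,1\}$.
\begin{enumerate}
\item[(P1)] For each $u\in[K]$, some $h_{c,u}\in\sH$ predicts $c$ whenever
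$u\in A_c$.
\item[(P2)] If some $h\in\sH$ predicts $c$ at $(A_0,A_1)$ and at
$(A_0',A_1')$, not necessarily distinct, then $A_c\cap A_c'\ne\emptyset$.
\end{enumerate}
Let $\nu_q$ be the distribution on $\sX_K$ that puts each element in each set
independently with probability $q\in(0,1]$. Let $Q_{c,u}$ be $\nu_q$
conditioned on $u\in A_c$.

\begin{lemma}\label{lem:plant}
Suppose $\sH$ has a $K$-planting and $K\ge4q^{-m}$. Then the distributions
$Q_{c,u}$, with $u$ uniform, form an $(m,1/\lfloor1/q\rfloor)$-trade for
$f_0\equiv0$ and $f_1\equiv1$.
\end{lemma}

\begin{proof}
By (P1), $Q_{c,u}(h_{c,u}=c)=1$. Let $r=\lfloor1/q\rfloor$. Form $r$ disjoint
random subsets of $[K]$ by sending each element, independently, to each
subset with probability $q$ and to none with probability $1-rq$. Each subset
has the law of $A_{1-c}$. Fix $h\in\sH$ and $A_c$. By (P2), $h$ predicts
$1-c$ for at most one of these $r$ choices of $A_{1-c}$. Hence
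$Q_{c,u}(h=1-c)\le1/r$.

At points $(A_0^i,A_1^i)_{i\le m}$, the density of $\frac1K\sum_uQ_{c,u}^m$
with respect to $\nu_q^m$ is $Z=|\bigcap_iA_c^i|/(Kq^m)$. The numerator is
binomial with parameters $K$ and $q^m$, so $Z$ has mean $1$ and variance at
most $q^{-m}/K\le1/4$. Each of the two mixtures is therefore within
$\frac12\E|Z-1|\le\frac14$ of $\nu_q^m$ in total variation.
\end{proof}

\begin{theorem}[Finite $d$ does not imply finite $\tau$]\label{thm:example}
There is a nondegenerate $\sH$ with $d=1$ and $\tau=\infty$.
\end{theorem}

\begin{proof}
Let $\sH_K$ consist of $2K$ hypotheses $h_{c,u}$ on $\sX_K$. The hypothesis
$h_{c,u}$ predicts $c$ if $u\in A_c$. Otherwise it predicts its \emph{name},
a label that no other hypothesis uses. Let $\sH=\bigcup_K\sH_K$ on the
disjoint union of the $\sX_K$, where each hypothesis predicts its name
outside its own component. Then $\sH$ is nondegenerate and has a $K$-planting
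for every $K$. So $\tau=\infty$ by Lemma~\ref{lem:plant}.

Suppose the trace of $\sH$ on two points contains a pseudo-cube. A name in
one coordinate determines the other coordinate, so no name occurs. No
hypothesis predicts both $0$ and $1$. Thus only $(0,0)$ and $(1,1)$ can
occur, and they are not neighbors. Hence $d=1$.
\end{proof}

\subsection{Key properties}

\citet{MZ25} bound the disagreement mass of a hypothesis by a power of its
excess error. We need a stronger form, in which the excess error is that of
an arbitrary classifier. The hypothesis $h$ may itself be very poor.

\begin{lemma}[Agreement mass vs.\ excess error]\label{lem:agree}
Under $(\MM)$, for every classifier $f$ and every $h\in\sH$,
\[
\PP[h=f\ne h^*]\le2b\,e(f)^\alpha .
\]
Under $(\Tsy)$, the same bound holds for $\PP[f\ne h^*]$.
\end{lemma}

\begin{proof}
If $e(f)=0$, then $f=h^*$ almost surely by uniqueness. Otherwise, on the
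event in question, $\mu(h,X)=\mu(f,X)>0$. Split according to whether this
value exceeds $t$. By $(\MM)$ and Markov's inequality, the probability is at
most $Bt^a+e(f)/t$. Take $t=(e(f)/B)^{1-\alpha}$. Under $(\Tsy)$, argue in
the same way, using $\gamma(x)\le\mu(f,x)$ when $f(x)\ne h^*(x)$.
\end{proof}

Next we turn the absence of trades into a reliable way to compare two
candidates. The integers $L$ and $L'$ are those of Lemma~\ref{lem:cand}.

\begin{definition}[Referee]\label{def:ref}
Let $T\ge40L'$. A \emph{$(T,\delta)$-referee} takes an unordered pair
$\{f,g\}$ of classifiers and $T$ points of $\sX$, and names one of the two.
It must name $g$ with probability at least $1-e^{-L}$ whenever the points are
i.i.d.\ from a distribution $Q$ and some finite $A\subseteq\{f\ne g\}$
satisfies
\begin{enumerate}
\item[(R1)] $Q(A)\ge1-5L'/T$;
\item[(R2)] $g$ agrees on $A$ with a member of $\sH$;
\item[(R3)] $Q(A\cap\{h=f\})\le\delta/2$ for all $h\in\sH$.
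\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ref}
(i) If $\sH$ has no $(m,\delta)$-trade, it has a $(40mL',\delta)$-referee.
(ii) If $G<\infty$, it has a $(T,1/4)$-referee with $T=O(G+L')$.
\end{lemma}

\begin{proof}
(i) Fix an ordering $(f_0,f_1)$ of the pair. Under (R1)--(R3) we have
$Q(A)\ge1-1/(8m)$. So $Q_A=Q(\cdot\mid A)$ is a block of the color of $g$,
and $\TV(Q^m,Q_A^m)\le1/8$. If one color has no blocks, the referee can
always name the other.

Otherwise let $\mathcal C_c\subset\ell^1(\sX^m)$ be the convex hull of the
$m$th powers of the blocks of color $c$. As there is no trade, the convex set
$\mathcal C_1-\mathcal C_0$ misses the open unit ball. By the Hahn--Banach
theorem, some function with values in $[-1,1]$ has integral at least $1$
against all its members. After rescaling, we get $\phi\colon\sX^m\to[0,1]$
and $\theta\in\Rset$ such that $\phi$ has mean at least $\theta+1/4$ under
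every member of $\mathcal C_1$, and at most $\theta-1/4$ under every member
of $\mathcal C_0$.

The referee averages $\phi$ over $40L'$ disjoint groups of $m$ points, and
names $f_1$ if and only if the average exceeds $\theta$. Under $Q^m$, the
mean of $\phi$ is on the correct side of $\theta$ by at least $1/8$. By
Hoeffding's inequality, the error probability is at most
$e^{-80L'/64}\le e^{-L}$.

(ii) The referee names the classifier that agrees with a single member of
$\sH$ on more of the $T$ points. By (R1)--(R3), $\sup_hQ(h=g)\ge7/8$ and
$\sup_hQ(h=f)\le1/4$. The two set systems have VC dimension at most $G$. For
a suitable $T=O(G+L')$, all their empirical frequencies are therefore within
$1/4$ of their probabilities, except with probability $e^{-L}$.
\end{proof}

Conversely, trades give hard distributions. Consider $s$ trades for the same
pair $f_0,f_1$, supported on disjoint sets, and an example $(x_0,y_0)$ with
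$x_0$ outside these sets. Call them \emph{compatible} if the following holds
for every choice of one block $Q_j$, of color $c_j$, from each trade: a
single $h\in\sH$ satisfies $h(x_0)=y_0$ and $Q_j(h=f_{c_j})=1$ for all $j$.

Given a real number $\lambda\in[1,n/s]$, put
\[
p=s\lambda/n,\qquad t=1/(5\sqrt\lambda).
\]
Each choice of blocks defines a distribution. With probability $1-p$, it
outputs $(x_0,y_0)$. Otherwise it draws $j$ uniformly and $X\sim Q_j$. It
then sets $Y=f_{c_j}(X)$ with probability $(1+t)/2$, and $Y=f_{1-c_j}(X)$
otherwise. When $p=1$, the example $(x_0,y_0)$ is not needed.

\begin{lemma}\label{lem:lower}
Take $s$ compatible $(m,\delta)$-trades with $m=\lfloor2\lambda\rfloor+1$.
Every learner that uses $n$ examples has
\[
\E[e(\hat f)]\ge\frac{s\sqrt\lambda}{80n}=\frac1{80}\sqrt{\frac{sp}{n}}
\]
on one of these distributions. They satisfy $(\MM)$ if $p\delta\le Bt^a$, and
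$(\Tsy)$ if $p\le Bt^a$.
\end{lemma}

\begin{proof}
The Bayes classifier is unique, and it lies in $\sH$ by compatibility. The
margin $\mu(h,x)$ is $0$, $t$ or at least $1/2$. It equals $t$ only where
$h=f_{1-c_j}$ on the $j$th block, which has total probability at most
$p\delta$. Since $B2^{-a}\ge1$, the claim about $(\MM)$ follows. The claim
about $(\Tsy)$ holds because $\gamma=t$ with probability $p$, and $\gamma=1$
otherwise.

Draw the colors uniformly and the blocks from $\pi_{c_j}$, independently for
each $j$. We have
\[
e(\hat f)\ge\frac{pt}{s}\sum_{j=1}^sQ_j(\hat f\ne f_{c_j}).
\]
Fix $j$. Condition on the other blocks and their colors, on the component
from which each example is drawn, and on all examples outside component $j$.
By Markov's inequality, with probability at least $1/2$ the number $\ell$ of
examples in component $j$ is at most $2\lambda$. Assume this.

The prediction at a fresh point drawn from $Q_j$ is a guess of $c_j$. It is
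based on $\ell+1\le m$ points and on the $\ell$ bits $1_{Y_i=f_1(X_i)}$.
Given $c_j$, the bits are independent of the points. The two possible laws of
the points have overlap $1-\TV\ge1/2$. Each bit contributes Kullback--Leibler
divergence $t\ln\frac{1+t}{1-t}\le4t^2$. By Pinsker's inequality, the two
laws of the bits have overlap at least $1-t\sqrt{2\ell}\ge1/2$. The overlap
of product measures is at least the product of the overlaps, here $1/4$. So
the guess is wrong with probability at least $1/8$. Hence
$\E[Q_j(\hat f\ne f_{c_j})]\ge1/16$, and $\E[e(\hat f)]\ge pt/16$.
\end{proof}

\section{Minimax Rates under MM Noise}

We first treat arbitrary label sets, and then sharpen the bounds for finite
ones.

\subsection{Arbitrary label sets}

The learner uses $4n$ examples and a $(T,\delta)$-referee. For classifiers
$f$ and $g$, let
\[
E(f,g)=\{(x,y):f(x)\ne g(x),\ y\in\{f(x),g(x)\}\}.
\]
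Among the last $n$ examples, let $M(f,g)$ be the number in $E(f,g)$, and let
$S(f,g)$ be the number of errors of $f$ minus the number of errors of $g$.
\begin{enumerate}
\item Build $\sF$ from the first $3n$ examples by Lemma~\ref{lem:cand}.
\item Discard $f\in\sF$ if $S(f,g)>2\sqrt{M(f,g)L}+4L'$ for some $g\in\sF$.
Call the remaining candidates \emph{survivors}. An empirical risk minimizer
in $\sF$ always survives.
\item For each pair of survivors with $M(f,g)\ge T$, give the referee the
inputs of the first $T$ of these examples in $E(f,g)$. The candidate that it
names wins.
\item Let $\rho(f)$ be the largest $M(f,g)$ over the $g$ that win against
$f$, or $0$ if there is none. Output a survivor $\hat f$ that minimizes
$\rho$.
\end{enumerate}
No step depends on $\alpha$ or $B$.

\begin{theorem}\label{thm:upper}
For every $\sD$, $\E[e(\hat f)]\le4\sqrt{L/n}+8L'/n+8/n$. If $\sD$ satisfies
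$(\MM)$, then $\E[e(\hat f)]\le12\epsilon+8/n$, where
\[
\epsilon=\max\Bigl\{\Bigl(\frac{96\,bL}{\delta n}\Bigr)^{\frac1{2-\alpha}},\
\frac{\sqrt{TL}}{n},\ \frac{L'}{n}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Condition on a family $\sF$ that contains a $g^*$ satisfying
\eqref{eq:proxy}, and fix $g^*$. Write $p_f=\sD(E(f,g^*))$ and
$M_f=M(f,g^*)$. Since $h^*(x)$ is the most likely label, \eqref{eq:proxy}
gives, for every $f$,
\begin{equation}\label{eq:contam}
e(g^*)\le L'/n,\qquad \PP[(X,Y)\in E(f,g^*),\ g^*\ne h^*]\le2L'/n .
\end{equation}

\emph{Survivors.} Both $M_f$ and $S(f,g^*)$ are sums of $n$ i.i.d.\ variables
with values in $[-1,1]$ and second moment $p_f$. Their means are $np_f$ and
$n(e(f)-e(g^*))$. By Bernstein's inequality, except with probability
$4|\sF|e^{-L}\le4/n$, both are within $\sqrt{2np_fL}+L/3$ of their means for
all $f\in\sF$. Assume this. Then
\begin{equation}\label{eq:count}
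|M_f-np_f|\le np_f/2+4L/3 .
\end{equation}
In particular $np_f\le2M_f+3L$, and so
\[
\bigl|S(f,g^*)-n(e(f)-e(g^*))\bigr|\le2\sqrt{M_fL}+3L .
\]
It follows that $S(g^*,f)\le2\sqrt{M_fL}+4L'$ for all $f$, so $g^*$ survives.
Comparing a survivor $f$ with $g^*$ gives
\begin{equation}\label{eq:surv}
n\,e(f)\le4\sqrt{M_fL}+8L' .
\end{equation}
Since $M_f\le n$, this proves the first claim.

\emph{Matches.} Now assume $(\MM)$. Call $f\in\sF$ \emph{far} if
\[
np_f\ge T/2\qquad\text{and}\qquad4b\,e(f)^\alpha\le\delta p_f .
\]
This property does not depend on the last $n$ examples. Let $f$ be far, and
let $Q$ be the law of $X$ given $(X,Y)\in E(f,g^*)$. By \eqref{eq:contam},
$Q(g^*\ne h^*)\le4L'/T$. So some finite subset $A$ of $\{f\ne g^*=h^*\}$,
contained in the support of $Q$, satisfies (R1) and (R2) with $g=g^*$. By
Lemma~\ref{lem:agree}, for all $h\in\sH$,
\[
Q(A\cap\{h=f\})\le\frac{\PP[h=f\ne h^*]}{p_f}
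\le\frac{2b\,e(f)^\alpha}{p_f}\le\frac\delta2 ,
\]
which is (R3). Given the indices of the examples that fall in $E(f,g^*)$,
their inputs are i.i.d.\ from $Q$. Hence, except with probability
$|\sF|e^{-L}\le1/n$, the referee would name $g^*$ against every far $f$ with
$M_f\ge T$. Assume this too.

\emph{Selection.} Put $M^*=(n\epsilon)^2/L$, so that $M^*\ge T\ge40L$. Let
$f$ be a survivor with $M_f\ge M^*$, and put $u=\sqrt{M_fL}/n\ge\epsilon$. By
\eqref{eq:count}, $np_f\ge M_f/2\ge T/2$. By \eqref{eq:surv}, $e(f)\le12u$.
Since $u^{2-\alpha}\ge96bL/(\delta n)$,
\[
4b\,e(f)^\alpha\le48\,b\,u^\alpha\le\frac{\delta nu^2}{2L}
=\frac{\delta M_f}{2n}\le\delta p_f .
\]
So $f$ is far and loses to $g^*$. Therefore $\rho(g^*)<M^*$, while
$\rho(f)\ge M^*$ for every survivor with $M_f\ge M^*$. Hence
$M_{\hat f}<M^*$, and \eqref{eq:surv} gives $e(\hat f)\le12\epsilon$. The
exceptional events, including that of Lemma~\ref{lem:cand}, have total
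probability at most $8/n$.
\end{proof}

We can now state the main result. Write
\[
\Phi_n=(N/n)^{1/(2-\alpha)}+d/n .
\]

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\sH$ be nondegenerate with $d<\infty$, and let $n\ge\max\{d,8\}$. Then
$\Phi_n\lesssim R_n^{\Tsy}\le\wO(\Phi_n)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then
\[
\Phi_n\lesssim R_n^{\MM}\le
\wO\Bigl(\Bigl(\frac{\tau N}{n}\Bigr)^{\frac1{2-\alpha}}
+\frac{\sqrt{\tau Nd}}{n}+\frac dn\Bigr).
\]
\item[(b)] If $\tau=\infty$, then
\[
\frac1{80\sqrt n}\le R_n^{\MM}\le\wO\Bigl(\sqrt{\frac Nn}+\frac dn\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We run the learner with $\lfloor n/4\rfloor$ in place of
$n$, which changes only constants. A point mass at a point where two
hypotheses differ gives an $(m,1)$-trade for every $m$, so $\tau\ge1$. In
case (a) there is no $(\tau+1,1/(\tau+1))$-trade. Apply
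Lemma~\ref{lem:ref}(i) and Theorem~\ref{thm:upper}.

For the other bounds, output any survivor. No referee is needed. By
\eqref{eq:count} and \eqref{eq:surv}, except with probability $O(1/n)$, every
survivor satisfies
\begin{equation}\label{eq:local}
e(f)\lesssim\sqrt{p_fL/n}+L'/n .
\end{equation}
Since $p_f\le1$, this gives the upper bound in (b). Under $(\Tsy)$,
Lemma~\ref{lem:agree} and \eqref{eq:contam} give
$p_f\le2b\,e(f)^\alpha+2L'/n$. Solving \eqref{eq:local} for $e(f)$ yields
$e(f)\lesssim(L/n)^{1/(2-\alpha)}+L'/n$.

\emph{Lower bounds.} Realizable distributions satisfy $(\Tsy)$, and the
realizable minimax rate is at least of order $d/n$
\citep[Theorem~2.5]{HMZ24}. We only need this for $d\ge2$, since otherwise
the first term of $\Phi_n$ dominates.

For the first term, use point masses as $(m,1)$-trades. If $N\ge2$, take
$s=N-1$ points of a Natarajan-shattered set, and let $x_0$ be its last point.
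If $N=1$, nondegeneracy gives a compatible configuration with $s=1$. For
$n\ge5^as$, the choice $\lambda=(n/(5^as))^{2/(2+a)}$ gives $p=t^a$. Since
$(1+a)/(2+a)=1/(2-\alpha)$, Lemma~\ref{lem:lower} yields
$R_n^{\Tsy}\gtrsim(N/n)^{1/(2-\alpha)}$. Smaller $n\ge N$ follow by
monotonicity. This also gives the lower bound in (a).

In case (b), take a $(2n+1,\delta)$-trade with $\delta\le(5\sqrt n)^{-a}$,
and apply Lemma~\ref{lem:lower} with $s=1$ and $\lambda=n$.
\end{proof}

The Tsybakov bound uses only known tools and is included for comparison. If
$d=\infty$, then $\sH$ is not learnable even without noise \citep{DSS14}. So
the theorem classifies all nondegenerate hypothesis sets.

The criterion does not involve $\alpha$ or $B$. If a learner beats
$1/(80\sqrt n)$ under MM noise for one sample size and one noise exponent,
then the Tsybakov exponent is attainable for every $\alpha$. In the other
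direction, for the hypothesis set of Theorem~\ref{thm:example}, Tsybakov
noise gives rates arbitrarily close to $1/n$, while MM noise does not improve
on $n^{-1/2}$.

\subsection{Finite label sets}

With finitely many labels, $G$ is finite and the three conditions give the
same exponent as $n\to\infty$. They differ in how the rate depends on $G$,
and hence on the number of labels.

\begin{theorem}\label{thm:finite}
For every nondegenerate $\sH$ with $G<\infty$ and every $n\ge8$,
\begin{align*}
R_n^{\MM}&\le\wO\Bigl(\Phi_n+\sqrt{N/n}\,\min\{1,G/n\}^{1/2}\Bigr),\\
R_n^{\Ber}&\le\wO\Bigl(\Phi_n+\sqrt{N/n}\,\min\{1,G/n\}^{\alpha/2}\Bigr).
\end{align*}
With $k$ labels, $G$ may be replaced by $N\log k$. Conversely, for all
$N\ge1$ and $k\ge66$ there is a hypothesis set with at most $k$ labels, and
with Natarajan and DS dimensions $N$, for which both bounds are tight up to
powers of $\log n$. This holds for all $n\ge\max\{N,8\}$, even with
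$N\log k$ in place of $G$.
\end{theorem}

\begin{proof}
\emph{Upper bound under $(\MM)$.} Use the referee of Lemma~\ref{lem:ref}(ii)
and take the smaller of the two bounds in Theorem~\ref{thm:upper}.

\emph{Upper bound under $(\Ber)$.} Lemma~\ref{lem:agree} is no longer
available. Instead, before Step~2, keep only those $f\in\sF$ for which some
$h\in\sH$ makes the set $V_{f,h}=\{(x,y):y=f(x)\ne h(x)\}$ contain at most
$4L'$ of the last $n$ examples. Run Step~2 on the candidates kept, and output
any survivor.

We have $\sD(V_{g^*,h^*})\le\PP[Y=h^*\ne g^*]\le L'/n$. By Bernstein's
inequality, $g^*$ is kept except with probability $e^{-L}$, and then
\eqref{eq:local} holds as before. For fixed $f$, the sets $V_{f,h}$ have VC
dimension at most $G$. Apply the Vapnik--Chervonenkis relative deviation
inequality and a union bound over $\sF$. Except with probability $1/n$, every
kept $f$ has an $h\in\sH$ with $\sD(V_{f,h})\le\kappa$, where
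$L'/n\le\kappa=O((G\log n+L')/n)$. Then $e(h)\le e(f)+\kappa$, and
\[
\PP[Y=f\ne g^*]\le\sD(V_{f,h})+\PP[h\ne h^*]+\PP[Y=h^*\ne g^*]
\le2\kappa+2b(e(f)+\kappa)^\alpha .
\]
Since $p_f=2\PP[Y=f\ne g^*]+e(f)-e(g^*)$ and $p_f\le1$, we get
$p_f\lesssim e(f)^\alpha+\min\{1,\kappa\}^\alpha$. Substitute this in
\eqref{eq:local} and solve for $e(f)$. As $d\le G$, we have
$\kappa=\wO(G/n)$, and the bound follows.

\emph{The hard hypothesis set.} Let $K=\lfloor k/2\rfloor-1\ge32$. Put
$J=\log_2(K/4)\ge3$, which is of order $\log k$. Take $N$ disjoint copies of
$\sX_K$ and one more point $x_0$. A hypothesis predicts $0$ at $x_0$ and
follows an arbitrary member of $\sH_K$ on each copy. There are $2K+2\le k$
labels. One point $([K],[K])$ from each copy gives a Natarajan-shattered set.
A pseudo-cube on $N+1$ points cannot use $x_0$, so two of its points lie in
one copy. Fixing the other coordinates would give a pseudo-cube on two points
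for $\sH_K$, which was excluded in the proof of Theorem~\ref{thm:example}. So
both dimensions equal $N$.

The term $\Phi_n$ is a lower bound by Theorem~\ref{thm:main}. For the other
terms, use the trade of Lemma~\ref{lem:plant} in each copy. These $s=N$
trades are compatible. Since $\lfloor2\lambda\rfloor+1\le3\lambda$,
Lemma~\ref{lem:lower} applies whenever
\begin{equation}\label{eq:budget}
1\le\lambda\le n/N\qquad\text{and}\qquad3\lambda\log_2(1/q)\le J .
\end{equation}

\emph{Lower bound under $(\MM)$.} Let $r=\lceil(5\sqrt n)^a\rceil$, $q=1/r$
and $\lambda=\min\{n/N,\ J/(3\log_2r)\}$. If $\lambda\ge1$, then
\eqref{eq:budget} holds and $\delta=1/r\le t^a$. Hence
\[
R_n^{\MM}\ge\frac1{80}\sqrt{\frac Nn}\,
\min\Bigl\{1,\frac{NJ}{3n\log_2r}\Bigr\}^{1/2}.
\]
If $\lambda<1$, then $J\lesssim\log n$, and the term to be matched is
$\wO(N/n)\le\wO(\Phi_n)$.

\emph{Lower bound under $(\Ber)$.} Let $p=\min\{1,NJ/(3n)\}^\alpha$, so that
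$\lambda=np/N\ge1$. Let $\theta=p^{1/a}/2$ and $q=1-\theta$. Since
$\theta\le1/2$, we have $\log_2(1/q)\le2\theta$. So
$3\lambda\log_2(1/q)\le3np^{1/\alpha}/N\le J$, and \eqref{eq:budget} holds.
Lemma~\ref{lem:lower} gives excess error at least $\sqrt{Np/n}/80$, which is
the required term.

It remains to verify $(\Ber)$. Let $z\le p$ be the total mass of the copies
on which $h$ does not follow the planted hypothesis $h_{c,u}$. Under
$Q_{c,u}$, every other member of $\sH_K$ predicts its name with probability
$\theta$, and its margin there is at least $1/2$. So $e(h)\ge z\theta/2$.
Using $b\ge2^\alpha$,
\[
2b\,e(h)^\alpha\ge2z^\alpha\theta^\alpha\ge z^\alpha p^{1-\alpha}\ge z
\ge\PP[h\ne h^*].\qedhere
\]
\end{proof}

Table~\ref{tab:rates} summarizes the rates. For example, let $N=d=1$ and let
$\log k$ be of order $n^{\beta}$, with $2-2/(2-\alpha)<\beta<1$. The three
worst-case rates are then $n^{-1/(2-\alpha)}$, $n^{-1/2-(1-\beta)/2}$ and
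$n^{-1/2-\alpha(1-\beta)/2}$, which are polynomially separated. So MM noise
is statistically stronger than the disagreement inequality through which it
enters $\sH$-consistency bounds.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Condition & Worst-case rate, up to logarithmic factors\\
\midrule
Tsybakov & $\Phi_n=(N/n)^{1/(2-\alpha)}+d/n$\\
MM noise & $\Phi_n+\sqrt{N/n}\,\min\{1,N\log k/n\}^{1/2}$\\
Bernstein & $\Phi_n+\sqrt{N/n}\,\min\{1,N\log k/n\}^{\alpha/2}$\\
None \citep{CEH25,Pab26} & $\Phi_n+\sqrt{N/n}$\\
\bottomrule
\end{tabular}
\caption{Rates with $k$ labels. The term $\Phi_n$ is necessary for every
nondegenerate $\sH$. The additional MM and Bernstein terms are necessary for
some $\sH$, for each $N$ and each $k\ge66$.}
\label{tab:rates}
\end{table}

\section{Applications}

\textbf{Structural properties.}
A fractional Helly property rules out trades. Say that $\sH$ is
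\emph{$(m,\delta)$-Helly} if the following holds for every classifier $f$ and
every finitely supported $Q$ with $\sup_{h\in\sH}Q(h=f)\le\delta$: the
probability that some member of $\sH$ agrees with $f$ on $m$ independent
draws from $Q$ is less than $1/2$.

\begin{proposition}\label{prop:helly}
If $\sH$ is $(m,\delta)$-Helly for some $m$ and $\delta>0$, then
$\tau<\infty$. This is the case if a deterministic learner with values in
$\sH$ has expected error at most $1/2$ on all realizable distributions, using
some fixed number $m_0$ of examples.
\end{proposition}

\begin{proof}
Consider the event that some hypothesis agrees with $f_0$ on all $m$ points.
It has probability $1$ under each block of color $0$, and probability less
than $1/2$ under each block of color $1$. So there is no $(m,\delta)$-trade.

For the second claim, take $\delta=1/8$ and $m\ge4m_0$. Suppose $f$ agrees
with a hypothesis on all $m$ draws. Apply the learner to the uniform
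distribution on these labeled points. For some sequence of $m_0$ indices, its
output agrees with $f$ on at least $m/2$ draws, hence on at least $m/4$ draws
outside the sequence. For a fixed index sequence, the output is independent
of those draws. By Hoeffding's inequality and a union bound, the probability
of this event is at most $m^{m_0}e^{-m/32}$, which is below $1/2$ for large
$m$.
\end{proof}

In particular, $G<\infty$ implies $\tau<\infty$, since empirical risk
minimization is then such a learner.

\medskip\noindent\textbf{Affine scores.}
Let $W\subseteq\Rset^D$. An \emph{affine model over $W$} assigns to each
input $x$ a finite nonempty set of labels $\sY(x)\subseteq\{0,1,2,\dots\}$,
and an affine score $\sigma_{x,y}\colon\Rset^D\to\Rset$ to each $y\in\sY(x)$.
Its hypotheses are $h_w(x)=\arg\max_{y\in\sY(x)}\sigma_{x,y}(w)$ for
$w\in W$, with ties broken toward the smallest label. This is the usual form
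of a structured prediction model. The \emph{Radon number} of $W$ is the least
$r$ such that any $r$ points of $W$ can be split into two parts whose convex
hulls share a point \emph{of $W$}. It is infinite if there is no such $r$.

\begin{theorem}\label{thm:radon}
Every affine model over $W$ has $d\le D+2$. All affine models over $W$ have
finite trade dimension if and only if $W$ has finite Radon number.
\end{theorem}

\begin{proof}
\emph{DS dimension.} We adapt the minimum-norm argument of \citet{DSS14}.
Write $\sigma_{x,y}(w)=\langle\psi(x,y),(w,1)\rangle$ and
$\Psi(x,y)=(\psi(x,y),-y)\in\Rset^{D+2}$. Take a pseudo-cube on
$x_1,\dots,x_\ell$. For each of its vectors $z$, consider the constraints
\[
\langle v,\Psi(x_i,z_i)-\Psi(x_i,y)\rangle\ge1\qquad
(i\le\ell,\ y\in\sY(x_i)\setminus\{z_i\}).
\]
If $h_w$ realizes $z$, they are satisfied by a large multiple of
$(w,1,\eta)$, for small $\eta>0$. Let $v_z$ be the solution of least norm,
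and choose $z$ to maximize $\|v_z\|$. By the optimality conditions and
Carath\'eodory's theorem, $v_z$ is also the unique least-norm solution of at
most $D+2$ of the constraints. If $\ell>D+2$, these omit some index $i$. Let
$z'$ be a neighbor of $z$ in coordinate $i$. Then $v_{z'}$ satisfies these
constraints and differs from $v_z$. So $\|v_{z'}\|>\|v_z\|$, a contradiction.

\emph{Finite Radon number.} We use \citet[Theorem~1.1]{HL21} for the
intersections of $W$ with convex sets. It gives $m\ge2$ and $\beta>0$,
depending only on a bound on the Radon number, with the following property.
If at least a third of the $m$-element subfamilies of a family of $\ell\ge m$
such sets intersect, then some $\beta\ell$ members
intersect.\footnote{Members may be repeated. To make them distinct, add a
private new point to each. The finite convexity space generated by the
enlarged sets has Radon number at most two more than that of $W$, since the
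hull of two private points is the whole space.}

Each set $C_x=\{w\in W:h_w(x)=f(x)\}$ has this form. Suppose the sets of $m$
draws from a finitely supported $Q$ intersect with probability at least
$1/2$. Apply the theorem to $\ell$ sets, among which $C_x$ appears
$\ell Q(x)+O(1)$ times. For large $\ell$, it gives a $w\in W$ with
$Q(h_w=f)>\beta/2$. So the model is $(m,\beta/2)$-Helly, and $\tau<\infty$ by
Proposition~\ref{prop:helly}.

\emph{Infinite Radon number.} We define one model on the disjoint union of
the $\sX_K$. For each $K$, choose $2K$ points of $W$ such that the convex
hulls of disjoint subsets never share a point of $W$. Choose an affine
function $\xi$ that is negative on $K$ of them, forming $P_0$, and positive
on the others, forming $P_1$. For $x=(A_0,A_1)\in\sX_K$, regard $A_c$ as a
subset of $P_c$. Write
\[
\conv(A_c)=\{w\in\Rset^D:\varphi(w)\le0\text{ for all }\varphi\in\Gamma_c\},
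\]
where $\Gamma_c$ is a finite set of affine functions. For the empty set, use
$\varphi\equiv1$.

Give labels $0$ and $1$ the scores $\sigma_0=-\xi$ and $\sigma_1=\xi$. For
each $c$ and each $\varphi\in\Gamma_c$, add a new label with score
$\sigma_c+\eta\varphi$. Choose $\eta>0$ so small that each such score is at
most $\sigma_{1-c}$ on $\conv(A_{1-c})$. This is possible because
$\sigma_{1-c}-\sigma_c$ is positive on that compact set.

If $h_w(x)=c$, then $\varphi(w)\le0$ for all $\varphi\in\Gamma_c$, so
$w\in\conv(A_c)$. Conversely, let $w\in\conv(A_c)$. Then label $c$ scores
strictly more than label $1-c$, and at least as much as every new label. Thus
$h_w(x)=c$ if and only if $w\in\conv(A_c)$. This gives (P1), and the choice
of the $2K$ points gives (P2). The model has a $K$-planting for every $K$, so
$\tau=\infty$ by Lemma~\ref{lem:plant}.
\end{proof}

\noindent\textbf{Examples.}
Table~\ref{tab:radon} combines Theorems~\ref{thm:main} and~\ref{thm:radon}.
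The first two rows follow from Radon's theorem and the pigeonhole principle,
and the third from \citet{Onn91}. In each of the last three rows, $W$ has an
infinite subset whose finite subsets $A$ satisfy $\conv(A)\cap W=A$. For the
sphere and the parabola, take $W$ itself. For matrices, take
$(1,\theta)^\top(1,\theta)$ with $\theta\in\Rset$. The determinant of a
convex combination of these matrices is the variance of $\theta$, so it
vanishes only for trivial combinations.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Parameter set $W$ & Radon number & Slowest rate under MM noise\\
\midrule
Convex, e.g.\ a norm ball & $\le D+2$ & $n^{-1/(2-\alpha)}$\\
Union of $j$ convex sets, e.g.\ sparse vectors & $\le j(D+1)+1$
  & $n^{-1/(2-\alpha)}$\\
Integer weights $\mathbb Z^D$ & finite & $n^{-1/(2-\alpha)}$\\
Unit sphere, $D\ge2$ & $\infty$ & $n^{-1/2}$\\
Parabola $\{(\theta,\theta^2)\}$ & $\infty$ & $n^{-1/2}$\\
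$2\times2$ matrices of rank at most one & $\infty$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The slowest rate of an affine model over $W$, for $|W|\ge2$, up to
logarithmic factors. Under Tsybakov noise, every entry in the last column
would be $n^{-1/(2-\alpha)}$.}
\label{tab:radon}
\end{table}

The parabola shows that the slow rate already occurs for scores that are
quadratic in one real parameter. The sphere and the ball show that a
hypothesis set can have a slower rate than one that contains it. The reason
is that MM noise over the larger set is a stronger assumption.

\medskip\noindent\textbf{Surrogate losses.}
Let $\Delta(h)$ be the estimation error of a surrogate loss plus its
minimizability gap. Suppose the zero-one conditional regret is at most the
square root of the surrogate conditional regret. \citet{MZ25} prove that
$e(h)\lesssim\Delta(h)^{1/(2-\alpha)}$ for all $h\in\sH$ under MM noise. A
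surrogate rate of $1/n$ would therefore give the Tsybakov rate. If
$\tau=\infty$, Theorem~\ref{thm:main}(b) and Jensen's inequality show that
every learner with values in $\sH$ has
$\E[\Delta(\hat h)]\gtrsim n^{-1+\alpha/2}$ for some distribution satisfying
$(\MM)$. For these hypothesis sets, no such surrogate admits the rate $1/n$.

\section{Conclusion}

For nondegenerate learnable hypothesis sets, MM noise gives the learning
exponent of Tsybakov noise exactly when the trade dimension is finite.
Otherwise it does not improve on the agnostic exponent. For affine scores,
the criterion becomes a geometric property of the parameter set. For finite
label sets, MM noise lies strictly between the Tsybakov and Bernstein
conditions in its worst-case rates. Our learner is not computationally
efficient, and we do not claim that the logarithmic factors or the dependence
on $\tau$ in Theorem~\ref{thm:main}(a) are optimal. Open directions include
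these refinements, a classification of all hypothesis sets under the
Bernstein condition, and target losses other than the zero-one loss.

\end{document}
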